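# SMALL LINEAR FORMULATIONS CANNOT BEAT PIPAGE ROUNDING: LOWER BOUNDS UNDER A CARDINALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *maximum vertex cover* problem one chooses $p$ of the $n$ vertices of an edge-weighted graph so as to cover the largest possible weight. Linear programming followed by pipage rounding gives the ratio $3/4$, and the ratio $1-1/(2q)$ when the weights decompose into cliques of size $q$. We prove that these ratios are optimal among small linear programs whose feasible region depends only on $n$ and $p$. For fixed $q$ and $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many $n$, gaining $\varepsilon$ takes more than $2^{n^\delta}$ inequalities, whatever additional variables are used.

This is a case of a general theorem: for $0$–$1$ problems with terms of fixed arity and a fixed fraction of ones, the gaps of the basic relaxation on large instances persist, up to $\varepsilon$, in every formulation of that size. In the same model we obtain the threshold $1-(1-1/k)^k$ for maximum coverage with frequency $k$, an unbounded gap for minimum bisection and a polynomial gap for densest subgraph. The proofs rest on a new lifting theorem that respects the cardinality constraint. They use no complexity assumption.

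## 1. Introduction

An instance of the *maximum vertex cover* problem (*MVC*) consists of a graph on $n$ vertices, nonnegative weights on its edges and an integer $p$. The task is to choose $p$ vertices meeting edges of the largest total weight. If edges are replaced by sets of $k$ vertices, we get the *maximum coverage* problem with frequency $k$. Both problems would be trivial without the cardinality constraint. The same is true of *minimum bisection*, and of the *densest subgraph* problem, which asks for $p$ vertices inducing as many edges as possible.

In 1999 Ageev and Sviridenko [1] introduced pipage rounding. With it they showed that the natural linear relaxation of maximum coverage has ratio $1-(1-1/k)^k$, which is $3/4$ for MVC. Galluccio and Nobili [10] strengthened the relaxation with facets of the MVC polytope. They obtained the ratio $1-1/(2q)$ for graphs whose weights decompose into cliques of size at least $q$. For bipartite graphs, Caskurlu, Mkrtchyan, Parekh and Subramani [7] found the ratio of the natural relaxation to be $8/9$. The ratio in general graphs was raised to $0.92$ by semidefinite programming [19, 17], and Austrin and Stanković [2] gave a Unique Games hardness bound of about $0.929$. This leaves the question of whether further valid inequalities, or additional variables, could carry the polyhedral approach beyond the pipage ratios.

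Questions of this kind belong to the theory of extended formulations, started by Yannakakis [22] and adapted to approximation by Braun, Fiorini, Pokutta and Steurer [4]. Much is known for constraint satisfaction problems *without* a global constraint. Chan, Lee, Raghavendra and Steurer [8], and then Kothari, Meka and Raghavendra [16], proved *lifting theorems*, which turn gaps of the Sherali–Adams hierarchy into gaps of arbitrary linear programs. With the gaps of Charikar, Makarychev and Makarychev [9], it follows that a ratio $1/2+\varepsilon$ for Max Cut needs size $2^{n^\delta}$. Hopkins, Schramm and Trevisan [15] showed that this $\delta$ must tend to zero with $\varepsilon$. Ghosh and Tulsiani [12] showed that the basic relaxation of every such problem is optimal up to size $n^{c\log n/\log\log n}$. There are also lower bounds for random instances [6], and exponential ones for problems such as Max 3-Sat [23].

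The lifting theorems of [8, 16] place the hard instance on a vanishing fraction of the variables and leave the others unused. A cardinality constraint does not survive this operation, because the budget then suffices to select every vertex that has an edge. The lower bounds derived from them for vertex cover [3] and for separator problems [5] avoid the difficulty, since there the instance specifies which vertices count. As far as we know, the best ratio of small linear programs had not been determined for any of the cardinality constrained problems above.

In this paper we prove a lifting theorem in which the hard instance occupies all the variables and is only permuted. Our model is that of [4, 8, 16]: the feasible region may depend on $n$ and $p$ in any way, and the instance enters through the objective function. Each lower bound below holds for infinitely many $n$ and a suitable $p$.

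The main consequence, Theorem 5.1, applies to all $0$–$1$ problems with terms of fixed arity and a fixed fraction of ones. Any gap between the basic relaxation and the multilinear function used in pipage rounding reappears, up to $\varepsilon$, in every formulation of size $2^{n^\delta}$. Here $\delta>0$ depends on $\varepsilon$ and on the instance exhibiting the gap. In particular, formulations of this size cannot exceed the following ratios by $\varepsilon$, although the relaxations of [1, 10, 7] attain them.

| Problem | Ratio |
|---|---|
| MVC | $3/4$ |
| MVC in graphs that decompose into $q$-cliques, $q$ fixed | $1-1/(2q)$ |
| MVC in bipartite graphs | $8/9$ |
| Maximum coverage with fixed frequency $k$ | $1-(1-1/k)^k$ |

We also show that formulations of minimum bisection of quasi-polynomial size have gap $\Omega(\sqrt{\log n/\log\log n})$, and that formulations of densest subgraph of size $2^{n^{1/300}}$ have gap at least $n^{1/100}$. These last two bounds are not claimed to be tight.

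## 2. Linear formulations and the pipage bound

Fix an arity $k\ge2$. An *instance* $I$ on $n$ variables is a nonempty finite list of *terms* $f(x_{i_1},\dots,x_{i_k})$, where $f:\{0,1\}^k\to[0,1]$ and the indices are distinct. Rational weights are represented by repeating terms. We write $I(x)$ for the average of the terms, and put
$$X(n,p)=\Big\{x\in\{0,1\}^n:\sum_i x_i=p\Big\},\qquad OPT(I,p)=\max_{x\in X(n,p)}I(x).$$
Throughout, $\log$ is the binary logarithm.

Let $\mathcal J$ be a set of instances on $n$ variables. A *formulation* for $\mathcal J$ and $p$ consists of a polyhedron $P$ of any dimension, a point $v_x\in P$ for each $x\in X(n,p)$, and an affine function $\ell_J$ for each $J\in\mathcal J$, such that $\ell_J(v_x)=J(x)$. Its *size* is the number of inequalities describing $P$; equations are not counted. We put $LP(J)=\sup_P\ell_J$. The formulation has *ratio* $\alpha$ if $OPT(J,p)\ge\alpha\,LP(J)$ for all $J\in\mathcal J$.

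For example, any polyhedron whose projection contains the MVC polytope of $K_n$ studied in [10] gives a formulation for MVC. A relaxation of the constraint $\sum_i x_i\le p$ is also a relaxation of $\sum_i x_i=p$, and for covering problems the two optima agree.

The *basic relaxation* chooses $y\in[0,1]^n$ with $\sum_i y_i=p$ and, for each term $e$, a distribution $\mu_e$ on $\{0,1\}^k$ whose marginals are the corresponding components of $y$. It maximizes the average of the expected values of the terms. We denote its optimum by $BLP(I,p)$. With one distribution for each $k$-tuple of variables, it is a formulation of size $O(n^k)$ for any fixed finite set of functions $f$.

Let $F_I(y)$ be the expectation of $I(x)$ when the $x_i$ are independent with means $y_i$. The *pipage bound* is
$$F^*(I,p)=\max\Big\{F_I(y):y\in[0,1]^n,\ \sum_i y_i=p\Big\}.$$
Both $BLP$ and $F^*$ are defined for every real $p\in[0,n]$. Part (i) of the next statement is the pipage argument of [1].

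**Proposition 2.1.** *Let $p=\sigma n$ be an integer.*

*(i) If $I(x)$ is submodular, then $F^*(I,p)=OPT(I,p)$.*

*(ii) If $0<\sigma<1$, then $F^*(I,p)\le OPT(I,p)+k/(\min\{\sigma,1-\sigma\}\sqrt n)$.*

*Proof.* (i) A feasible $y$ that is not integral has two fractional components. By submodularity, $F_I$ is convex on the segment along which one of them increases and the other decreases by the same amount. So one endpoint is at least as good as $y$, and it has fewer fractional components. Repeating this step leads to an integral point.

(ii) Round an optimal $y$ independently to $x$. The number $D=|\sum_i x_i-p|$ has expectation at most $\sqrt n$. Among the variables holding the value in excess, switch $D$ chosen at random. Given $x$, each term is affected with probability at most $kD/\min\{p,n-p\}$. ∎

## 3. A lifting theorem

Let $m,R,Q$ be positive integers with $Q\ge2$. The elements of $W=\{1,\dots,m\}\times\{1,\dots,R\}$ are called *blocks*, and the first coordinate of a block is its *class*. We consider instances on the $n=mRQ$ variables $(w,\omega)\in W\times\mathbb Z_Q$. A *rearrangement* of such an instance is obtained by permuting the variables within each class. It has the same optimum.

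Fix functions $g_1,\dots,g_m:\mathbb Z_Q\to\{0,1\}$. A *labelling* $z\in\mathbb Z_Q^W$ defines the vector
$$x^z(w,\omega)=g_i(z_w+\omega),\qquad\text{where $i$ is the class of $w$.}$$
Every $x^z$ has the same number of ones, namely $p=R\sum_i|g_i^{-1}(1)|$.

A *$t$-local distribution* assigns a distribution of $(z_w)_{w\in S}$ to each set $S$ of at most $t$ blocks, consistently under taking marginals. We write $\tilde{\mathbb E}$ for expectations under these distributions. For $t\ge k$, its *value* on an instance $J$ is the average, over the terms of $J$, of the expected value of the term at $x^z$. We call it *sparse* if every $z_w$ is uniform and there is a graph $\Gamma$ on $W$, of maximum degree at most $R^{1/10}$, with the following property:

(∗) *if $|S|\le t$ and $w\in S$ has no neighbour in $S$, then $z_w$ is independent of $(z_u)_{u\in S\setminus\{w\}}$.*

We shall show that a sparse local distribution deceives every small formulation. We use the hyperplane separation method (see [20]), with weights obtained from the local distribution as in [16, 6]. The splitting of a rectangle is the density-restoring partition of [13]. The combination of hypercontractivity with a random placement of the variables goes back to the hidden matching problem [11].

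For a character $\chi$ of $\mathbb Z_Q^W$, let $|\chi|$ be the size of its *support*, the set of coordinates on which it depends. We need the hypercontractive inequality [18, Section 10.3]: if a real function $u$ is a combination of characters with $|\chi|\le j$, then $\|u\|_\kappa\le(\kappa Q)^{j/2}\|u\|_2$ for every $\kappa>2$. Norms refer to the uniform probability measure, which we denote by $\mu$ on any finite set. The following consequence is standard.

**Lemma 3.1.** *Let $A$ be a subset of a power of $\mathbb Z_Q$ with $\mu(A)=\alpha>0$, and let $\hat A(\chi)$ be the Fourier coefficients of the density $\mathbf 1_A/\alpha$. For $\kappa>2$,*
$$\sum_{|\chi|=j}|\hat A(\chi)|^2\le(\kappa Q)^j\alpha^{-2/\kappa}.$$

*Proof.* The function $u=\sum_{|\chi|=j}\hat A(\chi)\chi$ is real. By Hölder's inequality,
$$\|u\|_2^2=\mathbb E[u\mathbf 1_A/\alpha]\le\alpha^{-1/\kappa}\|u\|_\kappa\le\alpha^{-1/\kappa}(\kappa Q)^{j/2}\|u\|_2.\qquad∎$$

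Given a $t$-local distribution, define
$$\psi=\sum_{|\chi|\le t}(\tilde{\mathbb E}\chi)\,\bar\chi,\qquad\Lambda(h)=\mathbb E[\psi h].$$
The function $\psi$ is real. Its sum has at most $n^t$ summands, so $|\psi|\le n^t$. We have $\Lambda(h)=\tilde{\mathbb E}h$ when $h$ depends on at most $t$ labels, and $\Lambda(\chi)=0$ when $|\chi|>t$.

A *row* is a pair $(\pi,a)$, where $\pi$ is a class-preserving permutation of $W$ and $a\in\mathbb Z_Q^W$. A *column* is a vector $b\in\mathbb Z_Q^W$. A row and a column determine a labelling $z=z(\pi,a,b)$ by
$$z_{\pi(w)}=a_w+b_w\qquad(w\in W).$$
The *weight* of a matrix $M$ with these rows and columns is
$$\operatorname{wt}(M)=\mathbb E_{\pi,a,b}\big[\psi(z(\pi,a,b))\,M((\pi,a),b)\big].$$
The weight of a set of entries is the weight of its indicator matrix.

**Lemma 3.2.** *Suppose that the $t$-local distribution is sparse and that*
$$R\ge(\kappa Q)^{40},\qquad\text{where }\kappa=20\,t\log(2n).\tag{1}$$
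*Then $\operatorname{wt}(\mathcal A\times B)\ge-8\cdot2^{-t}$ for every set $\mathcal A$ of rows and every set $B$ of columns.*

*Proof.* Put $\theta=R^{-9/10}$ and $\zeta=(2n)^{-t}$, so that $\zeta^{-20}=2^\kappa$. A set of entries of measure at most $\zeta$ has weight at least $-2^{-t}$.

*Step 1: splitting the rectangle.* The *trace* of a row on $U\subseteq W$ is the list $(\pi(w),a_w)_{w\in U}$. Start with $\mathcal A'=\mathcal A$ and repeat the following while $\mu(\mathcal A')>\zeta$. Choose an inclusion-maximal set $U$, possibly empty, such that some trace on $U$ is shared by at least a fraction $\theta^{|U|}$ of the rows of $\mathcal A'$. Remove the rows with this trace from $\mathcal A'$. They form a *piece* of *order* $d=|U|$.

By maximality, any trace on a set $T\subseteq W\setminus U$ has probability at most $\theta^{|T|}$ for a random row of the piece. Summing over the values of $a$ on $T$ gives
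$$\Pr[\pi|_T=\pi_0]\le(Q\theta)^{|T|}\qquad\text{for every map }\pi_0:T\to W.\tag{2}$$

The rows with a given trace on $d$ blocks have measure at most $(3/R)^d$, because $R(R-1)\cdots(R-j+1)\ge(R/3)^j$ for $j\le R$. So, when a piece of order $d$ is about to be removed,
$$\zeta<\mu(\mathcal A')\le\big(3/(\theta R)\big)^d\le R^{-d/20}.$$
It follows that $d\le\kappa$, and that the piece has measure at least $\theta^d\zeta\ge\zeta^{19}$. Moreover, all pieces of order $d$ lie in $\mathcal A'$ when the first of them is chosen. Hence
$$\text{the pieces of order $d$ have total measure at most }R^{-d/20}.\tag{3}$$

For each piece, split $B$ into at most $Q^d$ parts according to $b|_U$. Write the measure of a part as $Q^{-d}\beta$, so that $\beta\le1$. Discard the products of the piece with the parts having $\beta\le\zeta$. Discard also $\mathcal A'\times B$ for the final set $\mathcal A'$. The discarded entries have measure at most $2\zeta$, and so weight at least $-2\cdot2^{-t}$.

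*Step 2: the weight of one product.* Fix a piece $\mathcal A_0$, with its set $U$ of size $d$, and a remaining part $B_0$. On $\mathcal A_0\times B_0$ the set $\pi(U)$ and the labels of $z$ on it are constant. Let $h(z)$ be the indicator of the event that $z$ has these labels.

In this step $\pi$ is distributed as in a random row of $\mathcal A_0$. Regard $B_0$ and $A_\pi=\{a:(\pi,a)\in\mathcal A_0\}$ as subsets of $\mathbb Z_Q^{W\setminus U}$, with measures $\beta$ and $\alpha_\pi$. Given $\pi$, the vectors $a$ and $b$ are independent, so the density of $z$ is
$$Q^d\,h\sum_\chi\hat A_\pi(\chi)\hat B_0(\chi)\,\chi^\pi.$$
Here $\chi$ runs over the characters of $\mathbb Z_Q^{W\setminus U}$, and $\chi^\pi(z)=\chi\big((z_{\pi(w)})_{w\notin U}\big)$. Therefore
$$\operatorname{wt}(\mathcal A_0\times B_0)=\mu(\mathcal A_0)\,\beta\Big(\Lambda(h)+\sum_{j\ge1}S_j\Big),\tag{4}$$
where
$$S_j=\mathbb E_\pi\sum_{|\chi|=j}\hat A_\pi(\chi)\hat B_0(\chi)\,\Lambda(h\chi^\pi).$$

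The function $h$ is an average of characters supported in $\pi(U)$, each multiplied by a number of modulus one. Hence $|\Lambda(h\chi^\pi)|\le1$ for every $\chi$, and $S_j=0$ for $j>t$. If $d+j\le t$, then $\Lambda(h\chi^\pi)$ is a true expectation, and its modulus is at most $\Lambda(h)$. Accordingly, put $\lambda_j=\Lambda(h)$ if $d+j\le t$, and $\lambda_j=1$ otherwise.

Let $T$ be the support of $\chi$, with $1\le|T|=j\le t$. Call $T$ *clustered* if every block of $\pi(T)$ has a $\Gamma$-neighbour in $\pi(T\cup U)$. If $T$ is not clustered, then $\Lambda(h\chi^\pi)=0$. Indeed, each character in the expansion of $h\chi^\pi$ either has support larger than $t$, or is nontrivial on a label that is uniform and, by (∗), independent of the others.

We now count the maps $\pi|_T$ for which $T$ is clustered. Join two elements of $T\cup U$ when their images are adjacent in $\Gamma$. Every component that misses $U$ has at least two elements. So there is a spanning forest whose roots are the elements of $U$ and at most $j/2$ elements of $T$. There are at most $(j+d)^j\le(2\kappa)^j$ rooted forests of this kind. A root in $T$ has at most $R$ possible images. Any other element of $T$ has at most $R^{1/10}$, once the image of its parent is known. By (2),
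$$\Pr[T\text{ is clustered}]\le\big(2\kappa R^{1/2}R^{1/10}Q\theta\big)^j=\big(2\kappa QR^{-3/10}\big)^j.\tag{5}$$

The probability of $\pi$ is its uniform probability multiplied by $Q^{-d}\alpha_\pi/\mu(\mathcal A_0)$. Hence $\mathbb E_\pi[1/\alpha_\pi]\le1/\mu(\mathcal A_0)$. Lemma 3.1 and Jensen's inequality give
$$\mathbb E_\pi\sum_{|\chi|=j}|\hat A_\pi(\chi)|^2\le(\kappa Q)^j\mu(\mathcal A_0)^{-2/\kappa}.$$
Lemma 3.1 and (5) give
$$\sum_{|\chi|=j}|\hat B_0(\chi)|^2\Pr[\operatorname{supp}\chi\text{ is clustered}]\le(\kappa Q)^j\beta^{-2/\kappa}\big(2\kappa QR^{-3/10}\big)^j.$$
Since $\mu(\mathcal A_0)\beta\ge\zeta^{20}=2^{-\kappa}$, the Cauchy–Schwarz inequality yields
$$|S_j|\le2\lambda_j\eta^j,\qquad\text{where }\eta=\kappa Q\big(2\kappa QR^{-3/10}\big)^{1/2}.$$
By (1) we have $\eta\le1/(4Q)$. In particular $\sum_{j\ge1}2\eta^j\le1$.

*Step 3: summation.* If $d\le t/2$, then $\Lambda(h)\ge0$, and $\Lambda(h)$ absorbs all the $S_j$ with $j\le t/2$. The bracket in (4) is then at least $-\sum_{j>t/2}2\eta^j\ge-3\eta^{t/2}$. Each such piece has at most $Q^{t/2}$ parts. So these pieces contribute at least $-3(Q\eta)^{t/2}\ge-3\cdot2^{-t}$ in total.

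If $d>t/2$, the bracket in (4) is at least $-2$. By (3) and (1), these pieces contribute at least
$$-2\sum_{d>t/2}\big(QR^{-1/20}\big)^d\ge-2\sum_{d>t/2}4^{-d}\ge-3\cdot2^{-t}.$$
Adding the discarded entries gives the lemma. ∎

**Theorem 3.3.** *Let $J$ be an instance on $W\times\mathbb Z_Q$, and let $t\ge k$ satisfy (1). Suppose that a sparse $t$-local distribution has value $v$ on $J$. Then, for every formulation of size $r$ for the rearrangements of $J$ and for $p=R\sum_i|g_i^{-1}(1)|$, some rearrangement $J'$ satisfies*
$$LP(J')\ge v-8(r+1)2^{-t}.$$

*Proof.* Let $c$ be the largest value of $LP$ on a rearrangement. We may assume $c<v$, and so $c\le1$.

For a row $(\pi,a)$, let $J_{\pi,a}$ be the rearrangement in which the variable $(\pi(w),\omega)$ of $J$ is renamed $(w,\omega+a_w)$. If $z=z(\pi,a,b)$, then $x^z(\pi(w),\omega)=x^b(w,\omega+a_w)$. Thus we may define
$$M((\pi,a),b)=c-J_{\pi,a}(x^b)=c-J(x^z).$$
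For a fixed row and a uniform column, $z$ is uniform. Hence $\operatorname{wt}(M)=c-v$.

By Farkas' lemma, $c-\ell_{J_{\pi,a}}$ agrees on $P$ with a nonnegative combination of the constant $1$ and the slacks of the $r$ inequalities. Every $x^b$ lies in $X(n,p)$, so we may evaluate this identity at $v_{x^b}$. This writes $M$ as a sum of $r+1$ matrices, each the product of a nonnegative function of the row and a nonnegative function of the column.

The entries of each summand are at most $1$. After rescaling, both of its factors take values in $[0,1]$. Cutting the factors at independent uniform thresholds writes the summand as an average of indicators of rectangles. By Lemma 3.2, $c-v\ge-8(r+1)2^{-t}$. ∎

## 4. Local distributions

We now turn a solution of the basic relaxation into a sparse local distribution. The random instance below follows [12], and the covariance matrix comes from [9]. The distributions of [12] are defined on sets of size $O(\log n/\log\log n)$. We need sets of polynomial size, uniform labels and property (∗). All three are obtained by working on a covering graph.

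Fix an instance $I$ on $m$ variables, a rational $\sigma\in(0,1)$ and $\varepsilon\in(0,1)$. The feasible region defining $BLP(I,\sigma m)$ is a rational polytope. Take a rational optimal solution $(y,(\mu_e))$, and let $Q\ge2$ be a common denominator of its components.

Choose $g_i:\mathbb Z_Q\to\{0,1\}$ with mean $y_i$. For each term $e$ on the variables $i_1,\dots,i_k$ there are permutations $\tau_{e,1},\dots,\tau_{e,k}$ of $\mathbb Z_Q$ such that, for uniform $\omega$,
$$\big(g_{i_1}(\tau_{e,1}(\omega)),\dots,g_{i_k}(\tau_{e,k}(\omega))\big)\text{ has distribution }\mu_e.\tag{6}$$
To see this, write $\mu_e$ as the uniform distribution on a list of $Q$ vectors. Exactly $Qy_{i_j}$ of them have a one in position $j$. With these functions, every $x^z$ has $\sigma n$ ones.

A *copy* of $e$ is a term on $W\times\mathbb Z_Q$ with the same function as $e$, whose $j$-th variable has class $i_j$ for each $j$. The *incidence graph* of an instance made of copies joins each term to the $k$ blocks containing its variables.

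**Lemma 4.1.** *There are constants $\Delta$ and $\gamma>0$ such that, for all large $R$ and for $L=\lfloor\gamma\log R\rfloor$, some instance $J$ has the following properties:*

*(i) it consists of equally many copies of each term of $I$;*

*(ii) its incidence graph has maximum degree at most $\Delta$ and girth greater than $2L$, and $\Delta^{L+1}\le R^{1/10}$;*

*(iii) $OPT(J,\sigma n)\le F^*(I,\sigma m)+\varepsilon$.*

*Proof.* Put $\varepsilon'=\varepsilon/4$. Take $dR$ independent, uniformly random copies of each term, and let $\lambda R$ be their total number. For a fixed $x\in X(n,\sigma n)$, the expected average of these terms is $F_I(y')$, where $y'_i$ is the fraction of ones in class $i$. This is at most $F^*(I,\sigma m)$. By Hoeffding's inequality, the average exceeds its expectation by $\varepsilon'$ with probability at most $\exp(-2\varepsilon'^2\lambda R)$. Choose the constant $d$ so that this is at most $\exp(-n)$. Then, with probability $1-o(1)$, no $x$ has such an excess.

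Call a term *crowded* if at least $\Delta$ other terms share a block with it. The expected number of terms sharing a block with a given term is at most $k\lambda$. So, by Markov's inequality, for a large constant $\Delta\ge k$ there are at most $\varepsilon'dR/2$ crowded terms with probability at least $1/2$.

A cycle of length $2j$ in the incidence graph is specified by $j$ terms and two positions in each. It requires $j$ independent coincidences of blocks, each of probability at most $1/R$. The expected number of such cycles is therefore at most $(k^2\lambda)^j$. Choose $\gamma$ so that $(k^2\lambda)^L\le\sqrt R$ and $\Delta^{L+1}\le R^{1/10}$ for large $R$. With probability $1-o(1)$ there are at most $\varepsilon'dR/2$ cycles of length at most $2L$.

Fix an outcome with all three properties. Delete the crowded terms and one term from each short cycle. Then delete further terms until each term of $I$ has exactly $\lceil(1-\varepsilon')dR\rceil$ copies. The resulting optimum is at most $(F^*(I,\sigma m)+\varepsilon')/(1-\varepsilon')\le F^*(I,\sigma m)+\varepsilon$. ∎

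**Lemma 4.2.** *Let $H$ be a graph of girth greater than $2L$, where $L\ge1$. Let $N\ge2$ and $\rho=(NL)^{-5/L}$. Put $K(u,v)=\rho^{\operatorname{dist}(u,v)}$ if $\operatorname{dist}(u,v)\le L$, and $K(u,v)=0$ otherwise. Then every principal submatrix of $K+\frac1L\mathrm{Id}$ of order at most $N$ is positive semidefinite.*

*Proof.* Let $|S|\le N$. By the girth condition, two vertices are joined by at most one non-backtracking walk of length at most $L$. Let $H'$ consist of $S$ and all paths of length at most $L$ between vertices of $S$. It has at most $\nu=N^2L$ vertices.

Let $A_j$ be the matrix counting non-backtracking walks of length $j$ in $H'$. On $S$, the matrix $\sum_{j\le L}\rho^jA_j$ equals $K$. Cutting a walk into parts of length at most $L$ shows that the row sums of $A_j$ are at most $\nu^{\lceil j/L\rceil}$. So the row sums of the symmetric matrix $\sum_{j>L}\rho^jA_j$, and hence its spectral norm, are at most
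$$L\nu\sum_{i\ge1}(\rho^L\nu)^i\le2L\nu^2\rho^L\le1/L.$$
It remains to show that $G(\rho)$ is positive definite, where $G(\xi)=\sum_{j\ge0}\xi^jA_j$.

Let $D$ be the degree matrix of $H'$. We have $A_1^2=A_2+D$, and $A_1A_j=A_{j+1}+(D-\mathrm{Id})A_{j-1}$ for $j\ge2$. These relations give the classical identity (see [21])
$$\big(\mathrm{Id}-\xi A_1+\xi^2(D-\mathrm{Id})\big)G(\xi)=(1-\xi^2)\,\mathrm{Id},\qquad0\le\xi\le\rho.$$
Thus $G(\xi)$ is symmetric, continuous in $\xi$ and nonsingular on $[0,\rho]$. Since $G(0)=\mathrm{Id}$, it is positive definite on the whole interval. ∎

**Proposition 4.3.** *For every $t>k$, the instance $J$ of Lemma 4.1 has a sparse $t$-local distribution of value at least*
$$BLP(I,\sigma m)-kQ^2\sqrt{6\ln(QtL)/L}.$$

*Proof.* Let $H_0$ be the incidence graph of $J$. Define a graph $H$ on $V(H_0)\times\mathbb Z_Q$ as follows. If $c$ is a copy of $e$ whose $j$-th variable is $(w,\omega_0)$, join $(c,\omega)$ to $(w,\tau_{e,j}(\omega)-\omega_0)$ for every $\omega$. Each edge of $H_0$ thus becomes a perfect matching between two fibres.

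Non-backtracking walks of $H$ project to non-backtracking walks of $H_0$. So $H$ has girth greater than $2L$, and distinct vertices of one fibre are at distance greater than $2L$.

Apply Lemma 4.2 to $H$ with $N=Qt$. For a set $S$ of at most $t$ vertices of $H_0$, take a centred Gaussian vector indexed by $S\times\mathbb Z_Q$ with covariance $K+\frac1L\mathrm{Id}$. For $u\in S$, let $z_u$ be the position of the largest coordinate in the fibre of $u$. These distributions are consistent under taking marginals. We use their restrictions to sets of blocks.

The coordinates of one fibre are independent and identically distributed, so each $z_u$ is uniform. Let $\Gamma$ join two blocks when their distance in $H_0$ is at most $L$. Its degrees are at most $\Delta^{L+1}\le R^{1/10}$. The fibres of nonadjacent blocks have covariance zero, so (∗) holds.

Consider an edge $cw$ of $H_0$. The $Q$ matched pairs of coordinates are independent, and each pair has correlation $\rho'=\rho/(1+1/L)$. We have
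$$1-\rho'\le1-\rho+1/L\le6\ln(QtL)/L.$$
If $(c,z_c)$ and $(w,z_w)$ are not matched, then some two pairs are ordered differently in the two fibres. For two given pairs this has probability $\arccos(\rho')/\pi\le\sqrt{1-\rho'}$. So, except with probability $kQ^2\sqrt{1-\rho'}$, the label of $c$ is matched to the labels of all its blocks.

In that event, the values of $x^z$ on the variables of $c$ form the vector (6) with $\omega=z_c$. Since $z_c$ is uniform, that vector has distribution $\mu_e$. Averaging over the terms, with Lemma 4.1(i), completes the proof. ∎

## 5. Cardinality constrained problems

The two preceding sections combine into the general result.

**Theorem 5.1.** *Let $I$ be an instance on $m$ variables, let $\sigma\in(0,1)$ be rational and let $\varepsilon>0$. There is a constant $C$ such that, for infinitely many $n$ with $\sigma n$ integral, some instance $J$ on $n$ variables has the following properties.*

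*(i) Its terms are copies of terms of $I$. Each variable occurs in at most $C$ terms, and two terms share at most one variable.*

*(ii) $OPT(J,\sigma n)\le F^*(I,\sigma m)+\varepsilon$.*

*(iii) For every $s\ge\log n$ and every formulation of size at most $2^s$ for the rearrangements of $J$ and for $p=\sigma n$, some rearrangement $J'$ satisfies*
$$LP(J')\ge BLP(I,\sigma m)-C\sqrt{\frac{\log s}{\log n}}.$$

*In particular, for formulations of size $2^{n^\delta}$ and large $n$, the loss in (iii) is at most $C\sqrt\delta$.*

*Proof.* We may assume $\varepsilon<1$. Take $R$ large and $J$ from Lemma 4.1. Then (i) and (ii) hold.

If $s>n^{1/50}$, then (iii) is trivial for $C\ge8$, because its right-hand side is negative. Otherwise put $t=\lceil3s\rceil$. Since $m$ and $Q$ are constants, we have $t>k$ and (1) for large $R$. By Proposition 4.3 and Theorem 3.3, some rearrangement satisfies
$$LP(J')\ge BLP(I,\sigma m)-kQ^2\sqrt{6\ln(QtL)/L}-16\cdot2^{-2s}.$$
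Now $L=\Theta(\log n)$ and $s\ge\log n$. Hence $\ln(QtL)=O(\log s)$ and $2^{-2s}\le n^{-2}$, which gives (iii). ∎

It follows that the basic relaxation is optimal at every pair of thresholds. Say that a formulation *separates $c_0$ from $c_1$* if $OPT(J,p)\le c_0$ implies $LP(J)\le c_1$.

**Corollary 5.2.** *Fix a set of functions $\{0,1\}^k\to[0,1]$ and a rational $\sigma\in(0,1)$. Consider the instances built from these functions, with $p=\sigma n$. Suppose that the basic relaxation fails to separate $c_0$ from $c_1$ for infinitely many $n$. Then for every $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many $n$, no formulation of size $2^{n^\delta}$ separates $c_0+\varepsilon$ from $c_1$.*

*Proof.* Take an instance $I$ on $m$ variables with $OPT(I,\sigma m)\le c_0$ and $BLP(I,\sigma m)>c_1$. By Proposition 2.1(ii), we can take $m$ so large that $F^*(I,\sigma m)\le c_0+\varepsilon/2$. Apply Theorem 5.1 with $\varepsilon/2$, and choose $\delta$ with $C\sqrt\delta<BLP(I,\sigma m)-c_1$. ∎

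**Corollary 5.3.** *There is a constant $C$ such that the following holds for infinitely many $n$ and all $s\ge\log n$. Every formulation of minimum bisection of size at most $2^s$ gives, on some graph of bounded degree, a lower bound that is at most $C\sqrt{\log s/\log n}$ times the optimum.*

*Proof.* Let $I$ consist of the single term $\mathbf 1[x_1=x_2]$, and let $\sigma=1/2$. Then $1-J(x)$ is the fraction of edges cut by $x$. Giving both variables the value of one fair coin shows that $BLP(I,1)=1$. If $y_1+y_2=1$, then $F_I(y)=2y_1y_2\le1/2$. Apply Theorem 5.1 with $\varepsilon=1/4$. Every bisection of $J'$ cuts at least a quarter of the edges, while $1-LP(J')=O(\sqrt{\log s/\log n})$. ∎

Theorem 3.3 also allows $Q$ to grow polynomially, and this leads to polynomial gaps.

**Theorem 5.4.** *For infinitely many $n$ there is a $p$ such that no formulation of the densest subgraph problem of size at most $2^{n^{1/300}}$ has ratio $n^{-1/100}$.*

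*Proof.* Let $R$ be large, $m=2$, $Q=\lfloor R^{1/50}\rfloor$ and $t=\lfloor R^{1/250}\rfloor$. Then (1) holds. Let $g_1=g_2$ be the indicator of $0$, so that $n=2RQ$ and $p=2R$.

For each pair of blocks from different classes, independently with probability $Q^3/R$, put an edge between a random vertex of one block and a random vertex of the other. The number of edges induced by a fixed set of $2R$ vertices is a sum of independent indicators with mean at most $QR$. By Chernoff's bound, it reaches $6QR$ with probability at most $2^{-6QR}=2^{-3n}$. Also, with probability $1-o(1)$, every block meets between $Q^3/2$ and $2Q^3$ edges. Fix a graph with these degrees in which no set of $2R$ vertices induces $6QR$ edges. Let $J$ have a term $x_ux_v$ for each edge $uv$. Then $OPT(J,p)\le12/Q^2$.

Let $\Gamma$ join the pairs of blocks that carry an edge. Its degrees are at most $2Q^3\le R^{1/10}$. Put $\rho=t^{-2}$. For a set $S$ of at most $t$ blocks, define a random matching $\mathcal M$ of $\Gamma[S]$ by
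$$\Pr[\mathcal M=F]=\rho^{|F|}\sum_{j\ge0}(-\rho)^jm_j(F),$$
where $m_j(F)$ counts the matchings of $j$ edges in $\Gamma[S]$ that avoid the blocks of $F$. These numbers are nonnegative, because $m_{j+1}(F)\le t^2m_j(F)$. By inclusion–exclusion they sum to one, and $\Pr[F\subseteq\mathcal M]=\rho^{|F|}$ for every matching $F$. The last probabilities determine the distribution. So the edges of $\mathcal M$ inside a subset $S'$ are distributed as the matching defined for $S'$.

Given $\mathcal M$, choose the labels uniformly subject to $z_w+\omega=z_{w'}+\omega'$ for each $ww'\in\mathcal M$, where $(w,\omega)$ and $(w',\omega')$ are the ends of the corresponding edge. This is a sparse $t$-local distribution. Both ends of an edge are selected with probability at least $\rho/Q$.

Since $n\le2R^{1.02}$, Theorem 3.3 gives a rearrangement with $LP(J')\ge1/(2t^2Q)$. The ratio is thus at most $24t^2/Q=O(R^{-0.012})$, which is smaller than $n^{-1/100}$ for large $R$. ∎

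## 6. Clique-coverable graphs

For covering problems the pipage bound equals the optimum, and Theorem 5.1 gives exact thresholds.

Let $\varphi:\{0,\dots,k\}\to[0,1]$ be nondecreasing and concave, with $\varphi(0)=0<\varphi(1)$. Extend it to $[0,k]$ by linear interpolation. A *$\varphi$-instance* is one whose terms all have the form $\varphi(x_{i_1}+\dots+x_{i_k})$. Such instances are submodular. Define
$$\alpha_\varphi=\inf_{0<\sigma\le1}\frac{\mathbb E\,\varphi(\mathrm{Bin}(k,\sigma))}{\varphi(k\sigma)}.\tag{7}$$
We use a theorem of Hoeffding [14]: among sums of $k$ independent indicators with a given mean, the binomial one minimizes the expectation of every concave function. The first half of the next theorem is the usual pipage analysis, as in [1, 10].

**Theorem 6.1.** *The basic relaxation has ratio $\alpha_\varphi$ on $\varphi$-instances. For every $\varepsilon>0$ there are $\delta>0$ and $\sigma\in(0,1)$ such that, for infinitely many $n$, no formulation of size $2^{n^\delta}$ for $\varphi$-instances and $p=\sigma n$ has ratio $\alpha_\varphi+\varepsilon$. This remains true if each variable occurs in a bounded number of terms and two terms share at most one variable.*

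*Proof.* Take an optimal solution of the basic relaxation. Consider a term, and let $u$ be the sum of the $y_i$ over its variables. By Jensen's inequality, its expected value in the relaxation is at most $\varphi(u)$. By Hoeffding's theorem, its expected value under independent rounding is at least $\mathbb E\,\varphi(\mathrm{Bin}(k,u/k))\ge\alpha_\varphi\varphi(u)$. Proposition 2.1(i) now gives $OPT\ge\alpha_\varphi BLP$.

For the second claim, choose by continuity a rational $\sigma\in(0,1)$ at which the quotient in (7) is less than $\alpha_\varphi+\varepsilon/2$. Let $I$ have one term for each $k$-subset of $m$ variables, where $\sigma m$ is an integer.

In each term, select a uniformly random subset of size $\lfloor k\sigma\rfloor$ or $\lceil k\sigma\rceil$, with expected size $k\sigma$. This shows that $BLP(I,\sigma m)\ge\varphi(k\sigma)$. By Proposition 2.1(i), $F^*(I,\sigma m)=OPT(I,\sigma m)$. This optimum is the expectation of $\varphi$ under a hypergeometric distribution, and it tends to $\mathbb E\,\varphi(\mathrm{Bin}(k,\sigma))$ as $m$ grows.

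So $F^*(I,\sigma m)<(\alpha_\varphi+\varepsilon/2)\,BLP(I,\sigma m)$ for some $m$. Apply Theorem 5.1 to this instance, with a sufficiently small error in (ii) and then a sufficiently small $\delta$. ∎

For $\varphi(u)=\min\{u,1\}$, the infimum in (7) is attained at $\sigma=1/k$ and equals $1-(1-1/k)^k$. This is the threshold for maximum coverage with frequency $k$.

**Corollary 6.2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many $n$ and for $p=2n/7$, no formulation of size $2^{n^\delta}$ for MVC in bipartite graphs has ratio $8/9+\varepsilon$.*

*Proof.* Let $I$ be the MVC instance of the tree formed by three paths of length two with a common end. Two vertices cover at most four of its six edges, so $F^*(I,2)=2/3$. Put $y_i=1/2$ on the centre and on its three neighbours. The basic relaxation can then cover each inner edge with probability $1$ and each outer edge with probability $1/2$. Hence $BLP(I,2)\ge3/4$.

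A graph made of copies of the edges of a tree is bipartite. The claim follows from Theorem 5.1. ∎

We finally return to the graphs of Galluccio and Nobili.

**Theorem 6.3.** *Let $q\ge2$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for infinitely many $n$ and a suitable $p$. Every formulation of MVC with ratio*
$$1-\frac1{2q}+\varepsilon$$
*on the unweighted graphs whose edge set can be partitioned into cliques of size $q$ has size greater than $2^{n^\delta}$. This remains true for graphs whose degrees are bounded in terms of $q$ and $\varepsilon$.*

*Proof.* A set of $u$ vertices of a $q$-clique covers the fraction
$$\varphi(u)=\frac{u(2q-1-u)}{q(q-1)}$$
of its edges. So a $\varphi$-instance whose terms pairwise share at most one variable is the MVC instance of an edge-disjoint union of $q$-cliques. By Theorem 6.1, it suffices to show that $\alpha_\varphi\le1-1/(2q)$.

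We have $\mathbb E\,\varphi(\mathrm{Bin}(q,\sigma))=2\sigma-\sigma^2$ and $\varphi(1)=2/q$. At $\sigma=1/q$, the quotient in (7) is therefore $1-1/(2q)$. ∎

By [10], and by [1] when $q=2$, the ratio $1-1/(2q)$ is attained with $O(n^q)$ inequalities for fixed $q$. The required size thus jumps from polynomial to at least $2^{n^\delta}$ exactly at this ratio. For general and for bipartite graphs, the thresholds $3/4$ and $8/9$ both lie below the ratio $0.92$ that semidefinite programming reaches in polynomial time [19, 17].
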